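# The Breakdown Point of Approximate Schrödinger Bridge on the Flat Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate iterative proportional fitting (aIPF) computes a Schrödinger bridge while fitting a slightly wrong marginal at every step. Its known convergence for bounded costs requires these marginals to have pointwise accurate scores. We determine how much error it tolerates when they are only within squared Hellinger distance $\delta$ of the targets. We work with a Brownian reference of variance $\varepsilon$ on the $d$-dimensional flat torus and target densities bounded above and below. For every such pair of targets, the worst-case long-run average of the squared Hellinger error of the output marginals has exact order $\min\{1,\delta+\delta^{1+2/d}/\varepsilon\}$. The algorithm is therefore stable as $\varepsilon\to0$ if and only if $\delta=o(\varepsilon^{d/(d+2)})$. Well above this threshold, removing mass from one small ball per step can steer it toward any prescribed smooth, nondegenerate optimal transport map.

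## 1. Introduction

Numerical solvers for the Schrödinger bridge carry out the projections of iterative proportional fitting (IPF) only approximately. Deng et al. (2023) model this by changing the two marginals at each iteration. For bounded costs they obtain linear convergence of the dual objective up to a perturbation term, and Deng et al. (2024) develop the analysis on bounded domains. The constants are exponential in the inverse regularizer $1/\varepsilon$. The scores must also be accurate at every point, so the marginals cannot lose a region, however small. Chen et al. (2023) treat general costs, again with pointwise accurate scores, and their error bound grows with the iteration count.

Other related results concern different settings. Deligiannidis et al. (2021) and Eckstein & Nutz (2022) prove stability under a perturbation that is the same at all iterations. For exact iterations, rates polynomial in $1/\varepsilon$ are known (Altschuler et al., 2017; Dvurechensky et al., 2018; Chizat et al., 2024; Peyré, 2026). Chizat & Vaškevičius (2023) give conditions under which errors do not accumulate in a damped barycenter scheme.

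We ask how far pointwise accuracy can be relaxed toward accuracy in a statistical distance, and answer the question up to constants on the flat torus. A squared Hellinger error $\delta$ that stays fixed is not amplified in the long run. An error that *moves* is amplified, in the worst case and on average over iterations, by the factor $1+\delta^{2/d}/\varepsilon$, until it saturates at order one. The lower bound holds for every pair of densities bounded above and below. It uses marginals that are also $\delta$-accurate in total variation and $\chi^2$. To our knowledge, neither bound nor the resulting threshold $\varepsilon^{d/(d+2)}$ has appeared before.

## 2. Preliminaries

### 2.1. Schrödinger bridge on the torus

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $0<\varepsilon\le1$. We identify measures with their densities, and functions on $\mathbb T^d$ with periodic functions on $\mathbb R^d$. The Brownian reference gives the bounded cost

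$$c_\varepsilon(x,y)=-\log\Big(\gamma\sum_{z\in\mathbb Z^d}e^{-|x-y+z|^2/2\varepsilon}\Big),\qquad \gamma=(2\pi\varepsilon)^{-d/2}.\tag{1}$$

The static bridge $\pi_\star$ minimizes $\int c_\varepsilon\,d\pi+\mathrm{KL}(\pi|\mu_\star\otimes\nu_\star)$ over couplings of the targets $\mu_\star,\nu_\star$. It has the form $\pi_\star=e^{\varphi_\star\oplus\psi_\star-c_\varepsilon}\mu_\star\otimes\nu_\star$.

We write $\mathrm H^2(\alpha,\beta)=\int(\sqrt\alpha-\sqrt\beta)^2$ and $\operatorname{osc}f=\sup f-\inf f$. The Legendre transform of $u$ is $u^*$.

## 3. From the Bridge to Approximate Iterations

### 3.1. The dual problem

The potentials $(\varphi_\star,\psi_\star)$ maximize

$$G(\varphi,\psi)=\mu_\star(\varphi)+\nu_\star(\psi)-\iint e^{\varphi\oplus\psi-c_\varepsilon}\,d\mu_\star\,d\nu_\star+1;$$

see Nutz (2022). Maximizing over $\psi$ gives the concave semi-dual

$$J(\varphi)=\mu_\star(\varphi)-\int\log\Big(\int e^{\varphi(x)-c_\varepsilon(x,y)}\mu_\star(dx)\Big)\nu_\star(dy).$$

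### 3.2. Approximate IPF and its errors

**Algorithm 1** (aIPF; Deng et al., 2023). Set $\varphi_0=0$. Given probability densities $\mu_k,\nu_k$ for $k\ge0$, compute

$$\psi_k(y)=-\log\int e^{\varphi_k(x)-c_\varepsilon(x,y)}\mu_k(dx),\qquad \varphi_{k+1}(x)=-\log\int e^{\psi_k(y)-c_\varepsilon(x,y)}\nu_k(dy).$$

We call a choice of $(\mu_k,\nu_k)_{k\ge0}$ a *run*. Its couplings are

$$\pi_{2k}=e^{\varphi_k\oplus\psi_k-c_\varepsilon}\mu_k\otimes\nu_k,\qquad \pi_{2k+1}=e^{\varphi_{k+1}\oplus\psi_k-c_\varepsilon}\mu_{k+1}\otimes\nu_k.$$

Let $\rho_{2k}$ be the first marginal of $\pi_{2k}$ and $\rho_{2k+1}$ the second marginal of $\pi_{2k+1}$. These are the distributions that the current bridge generates. We measure the marginal error and the dual gap by

$$\mathcal E_k=\mathrm H^2(\rho_{2k},\mu_\star)+\mathrm H^2(\rho_{2k+1},\nu_\star),\qquad \Delta_k=\varepsilon\big(J(\varphi_\star)-J(\varphi_k)\big).$$

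The factor $\varepsilon$ puts the gap on the scale of the transport cost $|x-y|^2/2$. Since $G(\varphi_k,\psi_k)\le J(\varphi_k)$, lower bounds on $\Delta_k/\varepsilon$ also apply to the gap studied by Deng et al.

If $\mu_k,\nu_k$ do not depend on $k$, the run is exact IPF for those marginals. Its potentials then converge uniformly modulo constants (Franklin & Lorenz, 1989; Chen et al., 2016).

## 4. Sharp Amplification of Marginal Errors

**Assumption B1** (Brownian cost). *The cost is (1), with $0<\varepsilon\le1$.*

**Assumption B2** (Bounded densities). *The targets satisfy $\Lambda^{-1}\le\mu_\star,\nu_\star\le\Lambda$.*

No smoothness of the targets is needed.

**Assumption B3** (Hellinger accuracy). *For some $0<\delta\le1$ and all $k$, we have $\mathrm H^2(\mu_k,\mu_\star)\le\delta$ and $\mathrm H^2(\nu_k,\nu_\star)\le\delta$.*

The lower bounds use a smaller class of errors. A run is *$\delta$-trimmed* if $\mu_k\le(1+\delta)\mu_\star$ and $\nu_k\le(1+\delta)\nu_\star$ for all $k$. Then the total variation distance, $\mathrm H^2(\mu_k,\mu_\star)$, $\mathrm{KL}(\mu_k|\mu_\star)$ and $\chi^2(\mu_k|\mu_\star)$ are all at most $\delta$, and likewise for $\nu_k$.

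Throughout, let

$$\theta=\delta\Big(1+\frac{\delta^{2/d}}{\varepsilon}\Big).$$

Constants $C,K$, and those hidden in $\lesssim$, depend only on $d$ and $\Lambda$ unless stated otherwise.

**Main results and proof sketches.** Removing the mass of a ball of radius $r\approx\delta^{1/d}$ moves the potential there by about $r^2/\varepsilon$. An exact step repairs only about one unit of this displacement. By moving the ball, one keeps about $r^2/\varepsilon$ balls damaged at once, and their total volume is about $\theta$. Lemma 5 makes this rigorous with quadratic barriers. The comparison principle behind it was used for Sinkhorn's algorithm on the torus by Berman (2020).

For the upper bound we follow the dual ascent argument of Altschuler et al. (2017) and Dvurechensky et al. (2018). The difficulty is that a degenerate potential can move by far more than $r^2/\varepsilon$ in one step. Lemmas 2 and 3 show that the preceding half-step has then already paid for the loss. Lemma 2 is an entropic version of the classical volume estimates for sections in Monge–Ampère theory (see Figalli, 2017).

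**Theorem 1** (Upper bound). *Under B1–B3, for every $k\ge1$,*

$$\frac1k\sum_{j<k}\mathcal E_j\lesssim\theta+\frac1{\varepsilon k},\qquad \Delta_k\lesssim\Big(\theta+\frac1{\varepsilon k}\Big)^{1/2}.$$

**Theorem 2** (Lower bound for every instance). *Assume B1 and B2, and let $0<\delta\le1$. There is a $\delta$-trimmed run such that, for all sufficiently large $k$,*

$$\mathcal E_k\gtrsim\min\{1,\theta\}.$$

*If $\delta^{2/d}\ge K\varepsilon$ for a suitable constant $K$, this run also has $\Delta_k\gtrsim\min\{1,\theta\}^{1+2/d}$ for all sufficiently large $k$.*

**Corollary 1** (Breakdown point). *Under B1 and B2, the supremum of $\limsup_k\frac1k\sum_{j<k}\mathcal E_j$ over runs satisfying B3 is of order $\min\{1,\theta\}$. As $\varepsilon\to0$, it tends to zero if and only if $\delta=o(\varepsilon^{d/(d+2)})$. The same criterion holds for the supremum of $\limsup_k\Delta_k$.*

Indeed, $\theta\to0$ is equivalent to this condition on $\delta$. If $\delta/\varepsilon^{d/(d+2)}$ is bounded below along a subsequence, then $\delta^{2/d}/\varepsilon\to\infty$ along it, so both parts of Theorem 2 apply.

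By comparison, a run satisfying B3 with constant marginals has $\lim_k\mathcal E_k\le2\delta$ for every $\varepsilon$. The amplification is thus caused by the variation of the errors in time. Past the threshold, the errors can also select the output.

**Theorem 3** (Steering). *Assume B1 and B2, and let $\kappa>0$. Let $\bar u\in C^2(\mathbb R^d)$ be such that $\bar u-|\cdot|^2/2$ is periodic and $2\kappa I\preceq\nabla^2\bar u\preceq(2\kappa)^{-1}I$. There is $K=K(d,\Lambda,\kappa)$ with the following property. If $K\varepsilon^{d/(d+2)}\le\delta\le1$, some $\delta$-trimmed run satisfies, for all $k\ge K/\varepsilon$,*

$$\operatorname{osc}\big(\tfrac12|\cdot|^2-\varepsilon\varphi_k-\bar u\big)+\int\operatorname{dist}_{\mathbb T^d}\big(x,\nabla\bar u^*(y)\big)^2\,d\pi_{2k}\le K\varepsilon^{2/(d+2)}.$$

The function $\bar u$ need not be related to the targets. If $\nu_\star$ is smooth, every smooth positive density is the image of $\nu_\star$ under such a map $\nabla\bar u^*$ (Cordero-Erausquin, 1999). As $\varepsilon\to0$, marginal errors that tend to zero can therefore make the generated distribution converge weakly to any such density.

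The results also limit what is possible for a general bounded cost. Let $\omega=\operatorname{osc}c_\varepsilon$, and assume B3 with $\mu_k\ll\mu_\star$ and $\nu_k\ll\nu_\star$. Lemma 1 and (4) use no geometry, and they bound the long-run average of $\mathcal E_k$ by a universal multiple of $\delta+\delta\omega$. On the torus $\omega\lesssim1/\varepsilon$. Theorem 2 with $d>2/t$ thus shows that $\delta\omega$ cannot be replaced by $\delta^{1+t}\omega$ for any $t>0$.

## 5. Conclusions and Limitations

On the torus, with densities bounded above and below, Hellinger accuracy of the marginals makes aIPF stable at small $\varepsilon$ exactly when $\delta=o(\varepsilon^{d/(d+2)})$. Stability under fixed perturbations does not detect this threshold.

Our upper bound on the marginal error is an average over iterations. For the dual gap we identify the threshold, but the exponents in Theorems 1 and 2 do not match. Domains with boundary are not covered.

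The errors in our constructions are adversarial, and their holes are exponentially deep. Depth is necessary: if $\mathrm{KL}(\mu_\star|\mu_k)$ and $\mathrm{KL}(\nu_\star|\nu_k)$ are at most $\delta$, there is no amplification on average (Remark 1). The constructions therefore lie outside the score assumption of Deng et al. (2023) and show how far it can be weakened.

## References

Altschuler, J., Weed, J., and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

Berman, R. J. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numerische Mathematik*, 2020.

Bourgain, J. and Milman, V. D. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 1987.

Chen, Y., Georgiou, T. T., and Pavon, M. Entropic and displacement interpolation: a computational approach using the Hilbert metric. *SIAM J. Appl. Math.*, 2016.

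Chen, Y., Deng, W., Fang, S., et al. Provably convergent Schrödinger bridge with applications to probabilistic time series imputation. *ICML*, 2023.

Chizat, L., Delalande, A., and Vaškevičius, T. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. Preprint, 2024.

Chizat, L. and Vaškevičius, T. Computational guarantees for doubly entropic Wasserstein barycenters via damped Sinkhorn iterations. arXiv:2307.13370, 2023.

Cordero-Erausquin, D. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 1999.

Deligiannidis, G., De Bortoli, V., and Doucet, A. Quantitative uniform stability of the iterative proportional fitting procedure. arXiv:2108.08129, 2021.

Deng, W., Chen, Y., Yang, N. T., Du, H., Feng, Q., and Chen, R. T. Q. On convergence of approximate Schrödinger bridge with bounded cost. *ICML Workshop on New Frontiers in Learning, Control, and Dynamical Systems*, 2023.

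Deng, W., Chen, Y., Yang, N. T., Du, H., Feng, Q., and Chen, R. T. Q. Reflected Schrödinger bridge for constrained generative modeling. arXiv:2401.03228, 2024.

Dvurechensky, P., Gasnikov, A., and Kroshnin, A. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.

Eckstein, S. and Nutz, M. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.

Figalli, A. *The Monge–Ampère Equation and Its Applications*. EMS, 2017.

Franklin, J. and Lorenz, J. On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 1989.

Mahler, K. Ein Übertragungsprinzip für konvexe Körper. *Časopis Pěst. Mat. Fys.*, 1939.

Nutz, M. *Introduction to Entropic Optimal Transport*. Lecture notes, 2022.

Peyré, G. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.

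Savin, O. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations*, 2007.

## A. Proof of the Upper Bound

We use two elementary facts. For probability densities $\alpha,\beta$,

$$\alpha\le2\beta+2(\sqrt\alpha-\sqrt\beta)^2,\qquad|\alpha(f)-\beta(f)|\le\mathrm H(\alpha,\beta)\operatorname{osc}f.\tag{2}$$

For $x\in Q=[-\frac12,\frac12)^d$ and $0<t\le2$,

$$\sum_{z\in\mathbb Z^d}e^{-|x+z|^2/2t}\lesssim e^{-|x|^2/2t},\tag{3}$$

because $(x_i+z_i)^2-x_i^2\ge z_i^2-|z_i|$. In particular, $\omega=\operatorname{osc}c_\varepsilon\lesssim1/\varepsilon$.

Index the half-steps by

$$(f_{2k},m_{2k},m^\star_{2k})=(\varphi_k,\mu_k,\mu_\star),\qquad (f_{2k+1},m_{2k+1},m^\star_{2k+1})=(\psi_k,\nu_k,\nu_\star),$$

and put

$$w_n=f_n-f_{n+2},\qquad L_n=m_n^\star(f_n)+m^\star_{n+1}(f_{n+1}),\qquad L_\star=J(\varphi_\star).$$

Then $\rho_n=e^{w_n}m_n$ and $L_{n+1}-L_n=-m_n^\star(w_n)$. Algorithm 1 gives $\operatorname{osc}f_n\le\omega$. Since $\rho_n$ and $\pi_n$ have mass one,

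$$0\le\sup w_n\le2\omega,\qquad\Big|L_n-\iint c_\varepsilon\,d\mu_\star d\nu_\star\Big|\le3\omega.\tag{4}$$

The second bound also holds for $L_\star$.

Define the hole $O_n=\{m_n<m_n^\star/4\}$. By B3, $m_n^\star(O_n)\le4\delta$. With $\Phi(t)=t-1-\log t$, define the dissipation

$$D_n=\int_{O_n^c}\Phi(\rho_n/m_n^\star)\,dm_n^\star+\rho_n(O_n).$$

**Lemma 1.** *For $n\ge0$,*

$$\mathrm H^2(\rho_n,m_n^\star)\le D_n+4\delta,\qquad L_{n+1}-L_n\ge D_n-5\delta-4\delta\sup w_n.$$

**Proof.** We have $\Phi(t)=(\sqrt t-1)^2+2\Phi(\sqrt t)\ge(\sqrt t-1)^2$. On $O_n$, use $(\sqrt{\rho_n}-\sqrt{m_n^\star})^2\le\rho_n+m_n^\star$. This proves the first claim.

Let $\ell=m_n/m_n^\star$. Since $\rho_n$ and $m_n$ have equal mass,

$$L_{n+1}-L_n=\int(\ell e^{w_n}-\ell-w_n)\,dm_n^\star.$$

Off $O_n$, the integrand equals $\Phi(\ell e^{w_n})-\Phi(\ell)$. There $\Phi(\ell)\le5(\sqrt\ell-1)^2$, by the identity above and $\Phi(t)\le(t-1)^2/t$. On $O_n$, the integrand is at least $\ell e^{w_n}-(\sqrt\ell-1)^2-\sup w_n$. Integrating gives the second claim. □

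Fix $n\ge1$ and write $\alpha=m_n$, $\beta=\rho_{n-1}$. On $\mathbb R^d\times\mathbb R^d$ define

$$g(x,y)=\exp\Big(f_n(x)+f_{n+1}(y)-\frac{|x-y|^2}{2\varepsilon}\Big).$$

Algorithm 1 and the identity $e^{f_{n+1}}\beta=e^{f_{n-1}}m_{n-1}$ give, for all $x,y$,

$$\gamma\int_{\mathbb R^d} g(\cdot,y)\alpha=1,\qquad\gamma\int_{\mathbb R^d} g(x,\cdot)\beta=1,\qquad\gamma\int_{\mathbb R^d} g(x,\cdot)m_{n+1}=e^{w_n(x)}.\tag{5}$$

For $j\ge1$, the function $|\cdot|^2/2\varepsilon-f_j$ is a log-Laplace transform, hence convex. So $g$ is log-concave in each variable.

By periodicity and decay, $g$ attains its maximum $e^M$ at some $(x_0,y_0)$. Since $\gamma g\le e^{f_n\oplus f_{n+1}-c_\varepsilon}\le e^{3\omega}$, we have $M\le C/\varepsilon$. Put

$$\bar\delta=\delta+\varepsilon^{d/2},\qquad\Xi=\bar\delta^{2/d}/\varepsilon\ge1.$$

Then $\delta\,\Xi\lesssim\theta$ and $\gamma\bar\delta\le\Xi^{d/2}$.

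We will use the following inequality (Mahler, 1939; see also Bourgain & Milman, 1987). Every convex body $\mathcal K\subset\mathbb R^d$ with $0$ in its interior satisfies $|\mathcal K||\mathcal K^\circ|\ge c_d>0$, where $\mathcal K^\circ=\{y:x\cdot y\le1\text{ for all }x\in\mathcal K\}$.

**Lemma 2.** *There is a constant $K_0$ such that $M\ge K_0\Xi$ implies $D_{n-1}\ge16\delta M$.*

**Proof.** We may assume $M\ge1$. Consider the nonnegative convex functions and their sections

$$a(x)=M-\log g(x,y_0),\quad b(y)=M-\log g(x_0,y),\quad S=\{a\le M/2\},\quad E=\{b\le M/2\}.$$

Let $S',E'$ be the projections of $S,E$ to $\mathbb T^d$.

*Step 1: $S$ is small.* The function $a-|\cdot-y_0|^2/2\varepsilon$ is periodic. Comparing $x\in S$ with its representative in $y_0+Q$ gives $|x-y_0|^2\le d/4+\varepsilon M\le C$. Hence $|S|\lesssim|S'|$, and likewise $|E|\lesssim|E'|$. By (5),

$$\alpha(S'),\ \beta(E')\le\gamma^{-1}e^{-M/2}.\tag{6}$$

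Now (2) yields $|S|\lesssim m_n^\star(S')\le2\alpha(S')+2\delta\lesssim\bar\delta$.

*Step 2: $E$ is large.* Let $\|\cdot\|$ be the gauge of the convex body $S-x_0$. Since $a(x_0)=0$, convexity gives $a(x)\ge\frac M2\|x-x_0\|$ outside $S$. Thus

$$\int_{\mathbb R^d} e^{-a/2}\le|S|\big(1+d!\,(4/M)^d\big)\lesssim\bar\delta.$$

Using (3), then (2) and $e^{-a/2}\le1$, we get

$$\int_{\mathbb R^d}e^{-a/2}\alpha\lesssim\int_{y_0+Q}e^{-a/2}\alpha\lesssim\bar\delta.$$

Also $\gamma e^M\int e^{-a}\alpha=1$ by (5). Hölder's inequality therefore gives

$$\gamma e^M\!\int e^{-7a/8}\alpha\le\Big(\gamma e^M\!\int e^{-a}\alpha\Big)^{3/4}\Big(\gamma e^M\!\int e^{-a/2}\alpha\Big)^{1/4}\le\big(C\,\Xi^{d/2}e^M\big)^{1/4}.\tag{7}$$

By the definition of $g$,

$$\log g(x,y)=M-a(x)-b(y)+(x-x_0)\cdot(y-y_0)/\varepsilon.$$

The first identity in (5) thus reads

$$e^{b(y)}=\gamma e^M\int e^{-a(x)+(x-x_0)\cdot(y-y_0)/\varepsilon}\alpha(x)\,dx.$$

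Suppose $y-y_0\in\frac{\varepsilon M}{16}(S-x_0)^\circ$. Then for every $x$,

$$\frac{(x-x_0)\cdot(y-y_0)}\varepsilon\le\frac M{16}\|x-x_0\|\le\frac M{16}+\frac{a(x)}8.$$

By (7), $b(y)\le\frac{5M}{16}+\frac14\log(C\,\Xi^{d/2})$. This is at most $M/2$ when $K_0$ is large, so $y\in E$. Mahler's inequality and Step 1 give

$$|E|\gtrsim\frac{(\varepsilon M)^d}{\bar\delta}=\bar\delta\Big(\frac M\Xi\Big)^d\ge K_0^d\,\bar\delta.$$

*Step 3: $E$ forces dissipation.* Let $F=E'\setminus O_{n-1}$. The hole has mass at most $4\delta$, so $m^\star_{n-1}(F)\ge64\bar\delta$ for large $K_0$. By (6), $\beta(F)/m^\star_{n-1}(F)\le Ce^{-M/2}$. Jensen's inequality gives

$$D_{n-1}\ge m^\star_{n-1}(F)\,\Phi\Big(\frac{\beta(F)}{m^\star_{n-1}(F)}\Big)\ge64\bar\delta\Big(\frac M2-C\Big)\ge16\delta M,$$

again for large $K_0$. □

**Lemma 3.** *There is a constant $C_1$ such that, for $n\ge1$,*

$$L_{n+1}-L_n\ge D_n-\tfrac12D_{n-1}-C_1\theta.$$

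**Proof.** By (3), $\sum_zg(x,y+z)\lesssim e^M$. By B3 and Lemma 1, $\mathrm H^2(m_{n+1},\beta)\lesssim\delta+D_{n-1}$. Inserting the first inequality of (2) into (5) gives

$$e^{w_n}\le2+C\gamma e^M(\delta+D_{n-1})\le Ce^{M_+}(1+\gamma\delta)(1+D_{n-1}/\delta).$$

Lemma 2 gives $M_+\le K_0\Xi+D_{n-1}/(16\delta)$. Moreover, $\log(1+\gamma\delta)\lesssim\Xi$ and $\log(1+t)\le t/16+\log16$. Hence

$$\sup w_n\le C\,\Xi+\frac{D_{n-1}}{8\delta}.$$

Substitute this into Lemma 1. □

**Proof of Theorem 1.** Lemma 1 and (4) give, for every $n\geq0$,

$$L_{n+1}-L_n\ge D_n-C\delta/\varepsilon.\tag{8}$$

Sum (8) for $n=0$ and Lemma 3 for $1\le n<2k$. By (4),

$$\sum_{n<2k}D_n\lesssim k\theta+1/\varepsilon.\tag{9}$$

The first assertion now follows from Lemma 1.

For the second, note that $\varphi_k$ does not depend on $\mu_k$. We may therefore assume $\mu_k=\mu_\star$, so that $J(\varphi_k)=L_{2k}$.

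Let $\tau=C(\theta+1/(\varepsilon k))$. By (9), we can choose $C$ so that $\tau\ge2C_1\theta$ and $D_j\le\tau$ for some $j<2k$. Take the last such $j$. Lemma 3 gives

$$L_{2k}-L_{j+1}\ge-\tfrac12D_j+\sum_{j<n<2k}\big(\tfrac12D_n-C_1\theta\big)\ge-\tau/2.$$

Together with (8), this yields $L_{2k}\ge L_j-\tau/2-C\delta/\varepsilon$.

It remains to bound $L_\star-L_j$. Let $\mathrm{OT}(\alpha,\beta)$ be the optimal dual value for arbitrary marginals $\alpha,\beta$. It is symmetric. By the semi-dual formula, it is a maximum of affine functions of $\beta$ whose integrands have oscillation at most $\omega$. Changing one marginal at a time and using (2),

$$L_\star\le\mathrm{OT}(m_j,m_{j+1})+2\omega\sqrt\delta.$$

The semi-dual for $(m_j,m_{j+1})$ is concave and has a maximizer of oscillation at most $\omega$. At $f_j$, its derivative is $m_j-\rho_j$ and its value is

$$m_j(f_j)+m_{j+1}(f_{j+1})\le L_j+2\omega\sqrt\delta.$$

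Therefore

$$L_\star-L_j\le4\omega\sqrt\delta+2\omega\,\mathrm H(m_j,\rho_j)\lesssim\sqrt\tau/\varepsilon.$$

So $\Delta_k\lesssim\sqrt\tau+\tau$. Since $\Delta_k\lesssim1$ by (4), we conclude that $\Delta_k\lesssim\sqrt\tau$. □

**Remark 1.** If $\mathrm{KL}(m_n^\star|m_n)$ is finite, then

$$L_{n+1}-L_n=\mathrm{KL}(m_n^\star|\rho_n)-\mathrm{KL}(m_n^\star|m_n).$$

When the last divergence is at most $\delta$ for all $n$, summation and $\mathrm H^2\le\mathrm{KL}$ give $\frac1k\sum_{j<k}\mathcal E_j\le2\delta+6\omega/k$.

## B. Proof of the Lower Bounds

For a periodic density $m$, define

$$T_mu(y)=\varepsilon\log\Big(\gamma\int_{\mathbb R^d}e^{(x\cdot y-u(x))/\varepsilon}m(x)\,dx\Big).$$

This map reverses order, and $T_m(u+t)=T_mu-t$ for constants $t$. In the variables $u_k=|\cdot|^2/2-\varepsilon\varphi_k$ and $v_k=|\cdot|^2/2-\varepsilon\psi_k$, Algorithm 1 becomes $v_k=T_{\mu_k}u_k$ and $u_{k+1}=T_{\nu_k}v_k$. Define $u_\star,v_\star$ in the same way.

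If $q$ is quadratic with Hessian $\kappa I$ or $\kappa^{-1}I$, and $\Lambda^{-1}\le m\le\Lambda$, Gaussian integration gives

$$|T_mq-q^*|\le\lambda\varepsilon,\qquad\lambda=1+\log\Lambda+\tfrac d2|\log\kappa|.\tag{10}$$

The next lemma shows that a trimmed run can raise its potentials freely on small sets.

**Lemma 4.** *Let $u_0=|\cdot|^2/2$ and*

$$v_k=T_{\mu_\star}\tilde u_k,\qquad u_{k+1}=T_{\nu_\star}\tilde v_k.\tag{11}$$

*Suppose $\tilde u_k-u_k$ and $\tilde v_k-v_k$ are nonnegative, bounded and periodic, and vanish outside a set $B_k\subset\mathbb T^d$ with $\Lambda|B_k|\le\delta/2$. Then $u_k,v_k$ are the iterates of a $\delta$-trimmed run, up to additive constants, and $\nu_k\ge\nu_\star$ off $B_k$. Under $\pi_{2k}$, the law of $x$ given $y$ is the projection of a density on $\mathbb R^d$ bounded by*

$$\Lambda\gamma\exp\big((x\cdot y-u_k(x)-v_k(y))/\varepsilon\big).\tag{12}$$

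**Proof.** Set $\mu_k=Z^{-1}e^{-(\tilde u_k-u_k)/\varepsilon}\mu_\star$, with $Z$ the normalizing constant. Then $1\ge Z\ge1-\delta/2\ge(1+\delta)^{-1}$ and $T_{\mu_k}u_k=v_k-\varepsilon\log Z$. Define $\nu_k$ likewise. The conditional density is $\gamma e^{(x\cdot y-\tilde u_k(x)-v_k(y))/\varepsilon}\mu_\star(x)$, which is at most (12). □

Repeatedly raising a potential on small balls holds it near or above a barrier everywhere.

**Lemma 5.** *Let $a:\mathbb R^d\to\mathbb R$ be $2\kappa$-strongly convex, and let $\Omega\subset\mathbb R^d$. Suppose (11) holds and:*

1. *$\tilde u_k\ge u_k$ and $\tilde v_k\le\max(v_k,a^*)$ for all $k$;*
2. *$u_k\ge a$ outside $\Omega$ for all $k$, and $\sigma_0=\sup(a-u_0)_+<\infty$;*
3. *for each $z\in\Omega$, any $N$ consecutive indices include one with $\tilde u_k\ge a$ on $B(z,r)$.*

*If $8\lambda N\varepsilon\le\kappa r^2$, then $u_k\ge a-\kappa r^2/2$ for all $k\ge N\lceil4\sigma_0/(\kappa r^2)\rceil$. The same statement holds with the two sides exchanged.*

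**Proof.** For $z\in\Omega$, choose $p\in\partial a(z)$ and put

$$q_z(x)=a(z)+p\cdot(x-z)+\tfrac\kappa2|x-z|^2\le a(x)-\tfrac\kappa2|x-z|^2.$$

Suppose $\tilde u_k\ge q_z-t$ with $t\ge0$. By (10), $v_k\le q_z^*+t+\lambda\varepsilon$. Since $a^*\le q_z^*$, the same bound holds for $\tilde v_k$. Applying (10) again shows that

$$\tilde u_k\ge q_z-t\quad\Longrightarrow\quad u_{k+1}\ge q_z-t-2\lambda\varepsilon.\tag{13}$$

Let $\sigma_k=\sup(a-u_k)_+$. Taking $t=\sigma_k$ and evaluating at $z$ gives $\sigma_{k+1}\le\sigma_k+2\lambda\varepsilon$.

Now fix $k$ and $z\in\Omega$, and choose $j\in[k,k+N)$ by condition 3. Inside $B(z,r)$ we have $\tilde u_j\ge q_z$. Outside it, $\tilde u_j\ge a-\sigma_j\ge q_z+\kappa r^2/2-\sigma_j$. Hence

$$\tilde u_j\ge q_z-(\sigma_j-\kappa r^2/2)_+.$$

Iterate (13) until time $k+N$ and evaluate at $z$. Since $\sigma_j\le\sigma_k+2\lambda\varepsilon(j-k)$, taking the supremum over $z$ gives

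$$\sigma_{k+N}\le(\sigma_k-\kappa r^2/2)_++2\lambda N\varepsilon\le\max\{\sigma_k-\kappa r^2/4,\ \kappa r^2/4\}.$$

Thus $\sigma_{iN}\le\kappa r^2/4$ for $i\ge4\sigma_0/(\kappa r^2)$. Between multiples of $N$, the sequence increases by at most $\kappa r^2/4$. □

**Proof of Theorem 3.** Constants here may also depend on $\kappa$. Both $\bar u$ and $\bar v=\bar u^*$ are $2\kappa$-strongly convex and differ from $|\cdot|^2/2$ by periodic functions. Convexity, applied at a maximum of the periodic part, bounds its oscillation by $d/8$. After adding a constant to $\bar u$, both periodic parts are therefore bounded by $C$.

Define $r$ and $N$ by

$$1/r=\big\lfloor(\kappa/(8\lambda\varepsilon))^{1/(d+2)}\big\rfloor,\qquad N=r^{-d}.$$

For large $K$, the hypothesis makes $\varepsilon$ small. Then $r$ is of order $\varepsilon^{1/(d+2)}$ and $8\lambda N\varepsilon\le\kappa r^2$.

Let $B_k$ cycle through the balls of radius $(1+\sqrt d)r$ centered at the $N$ points of $r\mathbb Z^d/\mathbb Z^d$. For large $K$ we have $\Lambda|B_k|\le\delta/2$. On the lift of $B_k$ to $\mathbb R^d$, set

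$$\tilde u_k=\max(u_k,\bar u),\qquad\tilde v_k=\max(v_k,\bar v),$$

and change nothing elsewhere. By Lemma 4 this defines a $\delta$-trimmed run.

Lemma 5 applies to both sides, with $\Omega=\mathbb R^d$ and $\sigma_0\le C$. Hence, for $k\ge C/\varepsilon$,

$$u_k\ge\bar u-\kappa r^2/2,\qquad v_k\ge\bar v-\kappa r^2/2.$$

Given $x$, let $q\le\bar v$ be the quadratic with Hessian $\kappa I$ tangent to $\bar v$ at $\nabla\bar u(x)$. Then $q^*(x)=\bar u(x)$, and (10) gives

$$u_{k+1}(x)\le\bar u(x)+\kappa r^2/2+\lambda\varepsilon.$$

This proves the oscillation bound.

Finally, put $\xi=x-\nabla\bar v(y)$. Strong convexity gives $\bar u(x)+\bar v(y)-x\cdot y\ge\kappa|\xi|^2$. For $|\xi|^2\ge2r^2$, the bound (12) is therefore at most $\Lambda\gamma e^{-\kappa|\xi|^2/2\varepsilon}$. So the conditional mean of $|\xi|^2$ is at most $2r^2+C\varepsilon\lesssim\varepsilon^{2/(d+2)}$. □

Below the threshold, the same method controls a ball of volume of order $\theta$.

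**Proof of Theorem 2.** Let $\eta=\eta(d,\Lambda)>0$ be small, as specified below, and set $K=\eta^{-2d-4}$.

Suppose first that $\delta^{2/d}<K\varepsilon$, so that $\theta\lesssim\delta$. Choose $B$ with $\mu_\star(B)=\delta/(1+\delta)$, and take $\mu_k=(1+\delta)\mu_\star1_{B^c}$ and $\nu_k=\nu_\star$. Then $\rho_{2k}(B)=0$, so $\mathcal E_k\ge\delta/2$.

From now on assume $\delta^{2/d}\ge K\varepsilon$, and put

$$r=\eta^2\delta^{1/d},\qquad s=\eta\min\{1,\ r(r^2/\varepsilon)^{1/d}\}.$$

Since $r^2/\varepsilon\ge\eta^{-2d}$,

$$s\le\eta,\quad r\le\eta s,\quad\varepsilon\le\eta s^2,\quad(s/r)^d\varepsilon\le\eta r^2,\quad r^d\le\eta\delta.\tag{14}$$

Once $\eta$ is fixed, $s^d\gtrsim\min\{1,\theta\}$.

*Step 1: coordinates.* Take $x_0,y_0,A$ from Lemma 6 below. Translate the densities by $x_0$ and $y_0$, and transform all potentials by

$$u\mapsto u(x_0+x)-u_\star(x_0)-y_0\cdot x,\qquad v\mapsto v(y_0+y)+u_\star(x_0)-x_0\cdot(y_0+y).\tag{15}$$

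This preserves the expression $x\cdot y-u(x)-v(y)$, and hence (11) and (12). The images $U,V$ of $u_\star,v_\star$ satisfy

$$|x|^2/A-A\varepsilon\le W(x)\le A|x|^2+A\varepsilon\qquad(W=U,V).\tag{16}$$

*Step 2: barriers.* Let $\kappa=\min\{1/(18A),1/(256\Lambda^2)\}$, $h=2As^2$ and $\Omega=B(0,3As)$. Define

$$a(x)=s|x|+\kappa|x|^2,\qquad b(y)=\kappa|y|^2-2\kappa s^2.$$

Both are $2\kappa$-strongly convex, and

$$a^*(y)=\frac{(|y|-s)_+^2}{4\kappa},\qquad b^*(x)=\frac{|x|^2}{4\kappa}+2\kappa s^2.$$

The inequality $s|x|\le|x|^2/(8\kappa)+2\kappa s^2$ gives $a\le b^*$, and therefore $b\le a^*$.

Let $W=U$ or $V$. From (16), $\varepsilon\le s^2$ and $s|x|\le As^2+|x|^2/(4A)$, we obtain

$$b\le a\le W+h-|x|^2/(2A).\tag{17}$$

Outside $\Omega$ we have $|x|^2/(2A)\ge2h$ and $|x|\ge3s$. Consequently,

$$b\le a\le W-h,\qquad W+h\le2A|x|^2\le\frac{|x|^2}{9\kappa}\le a^*\le b^*\qquad\text{outside }\Omega.\tag{18}$$

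*Step 3: the run.* Run exact IPF until $|u_k-U|\le h$ after adding a constant, and restart the index there.

Let $B_k$ cycle through the balls of radius $(1+\sqrt d)r$ centered at the points of $r\mathbb Z^d\cap B(0,3As+\sqrt d\,r)$. There are $N\le C(s/r)^d$ of them. By (14), for small $\eta$:

- these balls and $\Omega$ lie in $B(0,1/4)$;
- $\Lambda|B_k|\le\delta/2$;
- $8\lambda N\varepsilon\le\kappa r^2$.

Define $\tilde u_k-u_k$ as the periodic extension of $(a-u_k)_+1_{B_k}$, and $\tilde v_k-v_k$ as that of $(b-v_k)_+1_{B_k}$. By Lemma 4 this gives a $\delta$-trimmed run.

The differences $u_k-U$ and $v_k-V$ are periodic. By (17), the modifications keep them in $[-h,h]$. The maps in (11) do so as well, because they reverse order and exchange $U$ and $V$.

Now (18) gives condition 2 of Lemma 5 on both sides, and condition 1 outside $\Omega$. No nontrivial integer translate of $B_k$ meets $\Omega$, so inside $\Omega$ condition 1 follows from $b\le a^*$ and $a\le b^*$. Condition 3 holds by construction. Thus, for all large $k$,

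$$u_k\ge a-\kappa r^2/2,\qquad v_k\ge b-\kappa r^2/2.$$

*Step 4: the marginal error.* Let $S=B(0,8\kappa s)$ and $E=B(0,s/2)$, viewed also as subsets of $\mathbb T^d$. By the choice of $\kappa$,

$$\mu_\star(S)\le\Lambda^2(16\kappa)^d\nu_\star(E)\le\nu_\star(E)/16.$$

For $y\in E$ and $x\notin S$,

$$u_k(x)+v_k(y)-x\cdot y\ge\tfrac s2|x|+\kappa|x|^2-3\kappa s^2\ge\kappa s^2+\kappa|x|^2.$$

By (12), the conditional probability of $x\notin S$ given $y\in E$ is at most

$$\zeta=\Lambda\kappa^{-d/2}e^{-\kappa s^2/\varepsilon}.$$

For small $\eta$, (14) gives $\zeta\le1/2$ and $\nu_k(E)\ge\nu_\star(E\setminus B_k)\ge\nu_\star(E)/2$. Hence $\rho_{2k}(S)\ge\nu_\star(E)/4$, and

$$\mathcal E_k\ge\Big(\sqrt{\rho_{2k}(S)}-\sqrt{\mu_\star(S)}\Big)^2\ge\frac{\nu_\star(E)}{16}\gtrsim s^d\gtrsim\min\{1,\theta\}.$$

*Step 5: the dual gap.* Let $\hat\psi$ maximize $G(\varphi_k,\cdot)$, and put $\hat\pi=e^{\varphi_k\oplus\hat\psi-c_\varepsilon}\mu_\star\otimes\nu_\star$. Then $\Delta_k=\varepsilon\,\mathrm{KL}(\pi_\star|\hat\pi)$.

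Since $T_{\mu_\star}u_k\ge v_k$, the bound (12) also holds for $\hat\pi$. For $F=S^c\times E$ we thus have

$$\hat\pi(F)\le\zeta\,\nu_\star(E),\qquad\pi_\star(F)\ge\nu_\star(E)-\mu_\star(S)\ge\nu_\star(E)/2.$$

For small $\eta$, the data processing inequality yields

$$\Delta_k\ge\varepsilon\,\pi_\star(F)\Big(\log\frac{\pi_\star(F)}{\hat\pi(F)}-1\Big)\ge\frac{\nu_\star(E)}2(\kappa s^2-C\varepsilon)\gtrsim s^{d+2}\gtrsim\min\{1,\theta\}^{1+2/d}.\qquad\square$$

### B.1. Auxiliary result

The last lemma finds a point where the true potentials are comparable to quadratics, using only B2. It relies on the standard method of sliding paraboloids (see Savin, 2007).

**Lemma 6.** *Under B1 and B2, there are $x_0,y_0\in\mathbb R^d$ and $A=A(d,\Lambda)\ge1$ such that the images $U,V$ of $u_\star,v_\star$ under (15) satisfy (16).*

**Proof.** The functions $u_\star,v_\star$ are smooth and convex. Let $A_0=4d\Lambda$. Let $\Gamma_u$ be the closed periodic set of points $x$ such that

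$$u_\star(x')\le u_\star(x)+\nabla u_\star(x)\cdot(x'-x)+\tfrac{A_0}2|x'-x|^2\quad\text{for all }x'.$$

Define $\Gamma_v$ in the same way.

Put $R(x)=x-\nabla u_\star(x)/A_0$. For any $z$, the function $\frac{A_0}2|\cdot-z|^2-u_\star$ has a minimizer $x$. This point lies in $\Gamma_u$ and satisfies $R(x)=z$. So $R(\Gamma_u)=\mathbb R^d$.

On $\Gamma_u$ we have $0\preceq DR\preceq I$. Also $R(x+e)=R(x)+(1-1/A_0)e$ for $e\in\mathbb Z^d$. The translates of $R(\Gamma_u\cap Q)$ by $(1-1/A_0)\mathbb Z^d$ therefore cover $\mathbb R^d$, and the area formula gives

$$|\Gamma_u\cap Q|\ge|R(\Gamma_u\cap Q)|\ge(1-1/A_0)^d\ge1-\frac1{4\Lambda}.$$

The same holds for $\Gamma_v$, so $\pi_\star(\Gamma_u\times\Gamma_v)\ge1/2$. With $g_\star(x,y)=e^{(x\cdot y-u_\star(x)-v_\star(y))/\varepsilon}$, we can thus choose $x_0\in\Gamma_u$ such that

$$\gamma\int_{\Gamma_v}g_\star(x_0,y)\nu_\star(y)\,dy\ge\tfrac12.$$

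Applying (10) to the quadratic that touches $u_\star$ from above at $x_0$ gives

$$g_\star(x_0,y)\le C\exp\Big(-\frac{|y-\nabla u_\star(x_0)|^2}{2A_0\varepsilon}\Big).\tag{19}$$

Hence $\gamma\int\sqrt{g_\star(x_0,\cdot)}\,\nu_\star\le C$, and some $y_0\in\Gamma_v$ has $g_\star(x_0,y_0)\ge1/C$. The analogue of (19) holds for $g_\star(\cdot,y_0)$. Evaluating both bounds at $(x_0,y_0)$ shows that

$$|\log g_\star(x_0,y_0)|\le C,\qquad|y_0-\nabla u_\star(x_0)|^2+|x_0-\nabla v_\star(y_0)|^2\le C\varepsilon.\tag{20}$$

Finally,

$$U(x)=-\varepsilon\log\frac{g_\star(x_0+x,y_0)}{g_\star(x_0,y_0)},\qquad V(y)=-\varepsilon\log g_\star(x_0,y_0+y).$$

The lower bounds in (16) follow from (19), its analogue, and (20). The upper bounds follow from $x_0\in\Gamma_u$, $y_0\in\Gamma_v$, and (20). □
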